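# A Sharp Dissimilarity Threshold for Federated Learning When Only the Average Loss Is Smooth and Strongly Convex

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent strategy-agnostic analysis of partial participation assumes smoothness and strong convexity only for the average $f$ of $M$ local losses. We determine how far its linear rate can be improved. Suppose that the variance of the local gradients is at most $\delta_1\|\nabla f\|^2$. If $\delta_1<1/(M-1)$, one upload solves the problem. If $\delta_1$ exceeds this value by a fixed margin, the condition number $\kappa$ is large, and the dimension is a large enough polynomial, then every randomized protocol needs $\Omega(\min\{M,1+\delta_1\}\sqrt\kappa\,\log(1/\varepsilon)/\log^4\kappa)$ uploads to reach a small relative accuracy $\varepsilon$. The bound allows unlimited local computation, arbitrary messages of polynomial length, and a selection rule that sees all local losses. Accelerated gradient methods match it up to a polylogarithmic factor in $\kappa$. The local losses in our hard problems are non-convex, as the assumptions permit.

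## 1 Introduction

In federated learning, a server and $M$ clients solve

$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1M\sum_{m=1}^M f_m(x)\Big],$$

where only client $m$ knows $f_m$. Uploads are expensive, so a selection strategy decides which clients report in each round.

The PPBC framework (Anonymous, n.d.) converges under almost any such strategy, because inactive clients keep computing and report later. Its assumptions are unusually weak. Only the average $f$ must be smooth and strongly convex, and the local losses enter through one inequality:

$$\frac1M\sum_{m=1}^M\|\nabla f_m(x)-\nabla f(x)\|^2\leqslant\delta_1\|\nabla f(x)\|^2+\delta_2 .\tag{1}$$

With exact gradients and $\delta_2=0$, Theorem 3.4 of that paper gives

$$\widetilde{\mathcal O}\big(M(M/C)^2\alpha(1+\delta_1)\,\kappa\log(1/\varepsilon)\big)\tag{2}$$

uploads. Here $\kappa$ is the condition number, $C$ clients report per round, and $\alpha\geqslant1$ caps the client weights.

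One could hope to remove $\kappa$ from (2) altogether. When $\delta_2=0$, the solution is a stationary point of every local loss, and local computation is free. We locate the value of $\delta_1$ at which this stops being possible.

### 1.1 Upper Bounds

**Client selection.** Strategies based on local losses (Cho et al., 2022) or update norms (Chen et al., 2020) use information from clients that do not upload a vector. A lower bound for all strategies has to allow this.

**Weak assumptions.** Inequality (1) with $\delta_2=0$ is the strong growth condition, under which Vaswani et al. (2019) accelerated SGD. Dai and Yan (2026) analyze federated methods with smooth convex clients and a strongly convex average.

### 1.2 Lower Bounds

**Restricted algorithms.** Arjevani and Shamir (2015) proved an $\Omega(\sqrt\kappa\log(1/\varepsilon))$ round bound under a span-type assumption. Under similar restrictions, later work covers additive heterogeneity (Woodworth et al., 2020), the global condition number on networks (Yarmoshik and Klimenko, 2026), and adaptive cohorts under Hessian similarity (Wang, 2026). Novoselov et al. (2026) treat interpolation with arbitrary messages, but limit the number of local oracle calls.

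**Unrestricted algorithms.** Tsitsiklis and Luo (1987) and Ghadiri et al. (2024) bound the total number of bits. Such bounds do not limit the rounds once messages are long enough. Arjevani and Shamir (2015) gave an assumption-free bound for one round and asked for bounds for several rounds.

To our knowledge, no published lower bound under (1) with $\delta_2=0$ and constant $\delta_1$ grows with $\kappa$ when local computation is unrestricted.

### 1.3 Our Contribution

We show that $\delta_1=1/(M-1)$ is a sharp threshold when $\delta_2=0$. Below it, one upload suffices. At any fixed margin above it, for large $\kappa$ and in high dimension, (2) can be improved to $\min\{M,1+\delta_1\}\sqrt\kappa\log(1/\varepsilon)$ and no further, up to logarithms of $\kappa$. The upper bounds are elementary or known. The new result is the lower bound, Theorem 3.5.

## 2 Setup

All $f_m$ are continuously differentiable, and $M\geqslant2$.

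**Assumption 2.1.** The average $f$ is $L$-smooth and $\mu$-strongly convex, and its minimizer satisfies $\|x^*\|\leqslant D$. We put $\kappa=L/\mu$.

**Assumption 2.2.** Inequality (1) holds for all $x$ with $\delta_2=0$.

A lower bound under these assumptions also applies to the larger classes that allow $\delta_2>0$ or gradient noise.

**Definition 2.3.** An *$(S,B)$-protocol* has a shared random seed and a public history. Each round has two steps.

1. A *selection rule* either stops, or publishes a nonempty set of clients and $B$ further bits. The rule is an arbitrary function of the history, the seed, and all of $f_1,\dots,f_M$.
2. Each selected client $m$ publishes $S$ bits, which are an arbitrary function of the history, the seed, and $f_m$. This is one *upload*.

The output $\hat x$ is a function of the history and the seed.

Downlink is free in this model. The $B$ extra bits can carry client weights or scores, so the model includes finite-precision PPBC with any strategy.

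## 3 Bounds and Analysis

### 3.1 Motivation

The classical proofs split a quadratic chain between clients. Under Assumption 2.2, no quadratic example can work. Let $A_m$ and $A$ be the Hessians of $f_m$ and $f$, and let $P_m$ project onto the range of $A_m$. Then

$$\|v\|^2=\frac1M\sum_m\langle P_mv,A_mA^{-1}v\rangle\leqslant\Big(\frac1M\sum_m\|P_mv\|^2\Big)^{1/2}\sqrt{1+\delta_1}\,\|v\|.$$

Projecting onto the stationary set of a random client therefore multiplies the expected squared error by at most $1-1/(1+\delta_1)$, whatever $\kappa$ is.

We instead hide a path in a large tree and take $f$ to be a smoothed maximum along it. We write this maximum as a sum of non-convex increments and withhold each increment from one client. Clients also hold exponentially many decoy increments, which nearly cancel in the average.

Two difficulties arise. The decoys must have a small total gradient, which dictates our choice of smoothing. Moreover, the clients must nearly agree wherever $\nabla f$ is small. For this we use a public guess of each increment, which is exact once the point $x$ itself reveals the next node.

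Several ingredients are borrowed. The shifted maximum is due to Nemirovski (1994). Dead zones appear in Woodworth and Srebro (2016), terms that mask later directions in Bubeck et al. (2019), and smooth cutoffs that hide a link in Arjevani et al. (2023). Our game combines pointer chasing and round elimination (Nisan and Wigderson, 1993; Miltersen et al., 1998) with the gap-$\ell_\infty$ distribution of Bar-Yossef et al. (2004).

### 3.2 Upper Bounds

**Proposition 3.1.** *Suppose Assumptions 2.1, 2.2 hold and $\varepsilon\leqslant D/2$. The following hold with $B=0$ and $S=\mathcal O(d\log(dM(1+\delta_1)\kappa D/\varepsilon))$.*

*(a) If $\delta_1<1/(M-1)$, one upload gives $\|\hat x-x^*\|\leqslant\varepsilon$.*

*(b) For any $\delta_1$, this accuracy is reached with probability $0.9$ in $\mathcal O(\sqrt\kappa\log(\kappa D/\varepsilon))$ rounds of full participation. It is also reached in $\mathcal O((1+\delta_1)\sqrt\kappa\log(\kappa D/\varepsilon))$ rounds with one uniformly sampled client per round.*

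Part (b) is the result of Vaswani et al. (2019) with rounding added. Appendix B contains both proofs.

### 3.3 Lower Bound

Fix a number of *players* $K\geqslant2$, a number $\eta\in(0,1/8]$, and an even integer $T$ that is large in terms of $K$ and $\eta$. Put

$$q=\lceil\ln T\rceil,\quad \Gamma=10q,\quad \mu_0=\frac1{4\Gamma T^2},\quad n=T^{12},\quad \tau=\frac{\eta}{2+e^{1/(2\eta)}}.$$

Let $\sigma$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\leqslant\sigma'\leqslant2$. A bar denotes the average over players, and $\operatorname{dev}(z_i)^2=\frac1K\sum_i\|z_i-\bar z\|^2$.

In a rooted tree, $|v|$ is the depth of $v$, and $v_j$ is its ancestor at depth $j$. We write $u\preceq v$ if $u$ is an ancestor of $v$ or equals $v$.

**Description of the game.** Take the complete $N$-ary tree of depth $H$. Each internal node $v$ has an independent uniformly random child $\pi(v)$. Following these pointers from the root gives the *planted path*. Player $i\in\{0,\dots,K-1\}$ is *blind* at $v$ if $|v|\equiv i\pmod K$. Each player has a level $\ell_{v,i}$ at each internal node.

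- On the planted path, the blind player has level $0$ and the others have level $n$.
- Elsewhere, $\ell_{v,i}=\ell_v+\epsilon_{v,i}$. Here $\ell_v$ is uniform on $\{0,\dots,n-1\}$, the $\epsilon_{v,i}$ are fair bits, and all are independent.

The *view* of player $i$ consists of its levels and of the pointers $\pi(v)$ with $\ell_{v,i}>0$.

**Description of the path functions.** Consider the $N$-ary tree of depth $T$ and a vector $\xi$ indexed by its non-root nodes. Put $y_u=(|\xi_u|-1)_+$. For $|v|=k$ and $1\leqslant j\leqslant k$, define

$$b_j=-\xi_{v_j}-\Gamma j,\qquad R_{j,v}=\Big(1+\sum_{u\succ v_{j-1},\ u\not\preceq v}y_u^2\Big)^{1/2},\qquad \varphi(p)=q\int_0^p(8-s^{1/q})\,ds,$$

$$F_v(\xi)=\max_{p\geqslant0,\ \sum_j p_j=1}\ \sum_{j=1}^k\big[p_jb_j+\varphi(p_j)R_{j,v}\big].\tag{3}$$

Set $F_{\rm root}=0$. The *increment* at a child $w$ of $v$ is $\psi_w=F_w-F_v$. Let $F_v^\circ$ be (3) for a *fictitious* childless child of $v$ whose coordinate is frozen at $0$.

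Let $s_w^{\rm in}$ be the sum of $(|\xi_u|-2\tau)_+^2$ over $u\succeq w$, and let $s_w^{\rm out}$ be the same sum over nodes incomparable with $w$. The public guess of the increment below $v$ is

$$\Psi_v=F_v^\circ-F_v+\sum_{w\text{ child of }v}\chi_w\,(F_w-F_v^\circ),\qquad \chi_w=\sigma\Big(\eta\ln\frac{s_w^{\rm in}}{\tau^2+s_w^{\rm out}}\Big),$$

with $\chi_w=0$ if $s_w^{\rm in}=0$.

**Description of one stage.** Fix a node $o$ of the game, and identify the depth-$T$ subtree rooted at $o$ with the tree above. Put

$$(a_{v,i},\,a^*_{v,i})=\begin{cases}\big(-K\ell_{v,i}/n,\ 0\big)&\text{if $i$ is blind at $v$},\\[2pt] \big(\tfrac K{K-1}\ell_{v,i}/n,\ \tfrac K{K-1}\big)&\text{otherwise.}\end{cases}$$

Player $i$ *excludes* $u$ if the subtree has a node $v\prec u$ such that $i$ is not blind at $v$, $\ell_{v,i}=n$, and $\pi(v)\not\preceq u$. Let $G_i$ be the sum of $\frac12(|\xi_u|-\tau)_+^2$ over the nodes that $i$ excludes. Summing over internal nodes, define

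$$g_i=\sum_v a_{v,i}\,\psi_{\pi(v)}-\sum_v(a^*_{v,i}-1)\Psi_v+q^4G_i .$$

This function depends only on the view of player $i$.

To reduce the dimension, assign a unit vector $U_v$ to each non-root node. Different depths use orthogonal blocks of coordinates, and distinct vectors in one block satisfy $|\langle U_u,U_v\rangle|\leqslant T^{-20}$. By Hoeffding's inequality, normalized random sign vectors achieve this with blocks of dimension $\mathcal O(T^{41}\log N)$. Let $U$ have columns $U_v$, and set

$$V(x)=\frac{\mu_0}2\|x\|^2+\frac{q^5}2(\|x\|-T^3)_+^2,\qquad \tilde g_i(x)=\sigma\Big(3-\frac{\|x\|}{T^3}\Big)g_i(U^\top x),\qquad \Phi_i=V+\tilde g_i .$$

**Analysis.** Constants in $\mathcal O(\cdot)$ may depend on $K$ and $\eta$, but not on $N$. The first lemma says that the path is discovered slowly.

**Lemma 3.2.** *Let the players send $t<H$ messages of $S'$ bits each in the cyclic order $0,1,\dots$, using shared randomness. A guess based on the messages and this randomness identifies the child index taken by the planted path at step $t+1$ with probability at most $1/N+3nt(2n)^H\sqrt{S'/N}$.*

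The second lemma controls all decoys at once.

**Lemma 3.3.** *Suppose $\sum_uy_u^2\leqslant T^7$. For any $|a_v|\leqslant1$ and any choice of one child $w(v)$ of each internal node,*

$$\Big\|\sum_va_v\nabla\psi_{w(v)}\Big\|=\mathcal O(q^3),\qquad\Big\|\sum_va_v\nabla\Psi_v\Big\|=\mathcal O(q^3).$$

The third lemma gives the sharp constant.

**Lemma 3.4.** *(a) For every $o$, we have $|\tilde g_i|,\|\nabla\tilde g_i\|\leqslant T^7$, and $\bar\Phi$ is $\frac34\mu_0$-strongly convex and $2q^5$-smooth.*

*(b) There are $\alpha_1,\dots,\alpha_T\in[3\Gamma T,5\Gamma T]$, depending only on $T$, with the following property. Let $o$ be planted, and let $P$ be the planted leaf of its subtree. Then $x_P=\sum_j\alpha_jU_{P_j}$ minimizes $\bar\Phi$. All $\Phi_i$ coincide in a neighborhood of the ball $\|x-x_P\|\leqslant\tau/2$. For every $x$,*

$$\operatorname{dev}(\nabla\Phi_i(x))\leqslant\frac{1+200\eta}{\sqrt{K-1}}\|\nabla\bar\Phi(x)\|.$$

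We chain stages at decreasing scales and take independent copies to obtain the main result.

**Theorem 3.5.** *For every $\Delta\in(0,1]$ there are $c,\kappa_0>0$ such that the following holds. Let*

$$\delta_1\geqslant\frac1{M-1}+\Delta,\qquad\kappa\geqslant\kappa_0,\qquad\varepsilon\leqslant\frac D{24},\qquad\mathcal T=\frac{c\sqrt\kappa}{\ln^4\kappa}\,\ln\frac D\varepsilon .$$

*Let $d\geqslant d_0$, where $d_0$ is polynomial in $\kappa,M,B,\log S$ and $\log(D/\varepsilon)$. For every $(S,B)$-protocol there is a problem satisfying Assumptions 2.1, 2.2 on which, with probability at least $0.99$,*

- *either $\|\hat x-x^*\|>\varepsilon$,*
- *or the protocol uses more than $\mathcal T$ rounds and more than $\min\{M,1+\delta_1\}\,\mathcal T$ uploads.*

The proofs are in Appendices C–F.

**Corollary 3.6.** *Under the conditions of Theorem 3.5, with $S$ at least as large as in Proposition 3.1, the optimal number of uploads for success probability $0.9$ is*

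$$\min\{M,1+\delta_1\}\sqrt\kappa\,\log(D/\varepsilon)$$

*up to a factor $\mathcal O(\log^5\kappa)$, with constants depending only on $\Delta$.*

### 3.4 Discussion

In the regime of Theorem 3.5, no selection strategy or surrogate beats the better of uniform sampling and full participation by more than logarithms of $\kappa$. This holds for any $\delta_1>0$ once $M>1+1/\delta_1$. Since $d_0$ depends on $S$ only through $\log S$, messages may have any polynomial length, or even length $2^{d^a}$ for a small constant $a>0$.

The result has limits. Our local losses are non-convex, and we do not claim that they are $L$-smooth. The values of $\kappa_0$ and $d_0$ are large. We do not settle the boundary case $\delta_1=1/(M-1)$, the terms of the PPBC rate that involve $\delta_2$ or noise, or its non-convex rate.

## References

Anonymous. A strategy-agnostic framework for partial participation in federated learning. Manuscript under review, n.d.

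Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

W. Chen, S. Horváth, and P. Richtárik. Optimal client sampling for federated learning. arXiv:2010.13723, 2020.

Y. J. Cho, J. Wang, and G. Joshi. Towards understanding biased client selection in federated learning. *AISTATS*, 2022.

S. Dai and M. Yan. Federated optimization under averaged strong convexity assumption. arXiv:2611.39302, 2026.

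M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.

P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

J. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *Journal of Complexity*, 1987.

S. Vaswani, F. Bach, and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.

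R. Wang. Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835, 2026.

H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 1975.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

B. Woodworth, K. K. Patel, and N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. *NeurIPS*, 2020.

D. Yarmoshik and M. Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.

# Appendix

## A General Statements

**Notation.** We write $e_u$ for a coordinate vector, and $o(1)$ refers to $T\to\infty$. For functions with locally Lipschitz gradients, Hessian bounds are meant almost everywhere. Such bounds imply the corresponding smoothness and strong convexity.

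**General inequalities.** For finite distributions,

$$\mathrm{TV}(Q,Q')^2\leqslant\|\sqrt Q-\sqrt{Q'}\|^2\leqslant\mathrm{KL}(Q\,\|\,Q').\tag{Hel}$$

We also use the tensorization of maximal correlation.

**Lemma A.1 (Witsenhausen, 1975).** *Let a pair of finite random variables satisfy $\operatorname{Var}h(Y)\leqslant A\,\mathbb E\operatorname{Var}(h(Y)\mid X)$ for all real functions $h$. Then the same inequality holds when $X$ and $Y$ are the vectors formed from independent copies of this pair.*

## B Proof of Proposition 3.1

(a) The vectors $\nabla f_m-\nabla f$ sum to zero. By Cauchy–Schwarz,

$$\|\nabla f_1-\nabla f\|^2\leqslant\frac{M-1}M\sum_m\|\nabla f_m-\nabla f\|^2\leqslant(M-1)\delta_1\|\nabla f\|^2 .$$

Hence $x^*$ is the unique stationary point of $f_1$. Client 1 uploads the nearest point of an $\varepsilon$-net of the ball of radius $D$.

(b) Each selected client rounds $\nabla f_m(y)$, without bias, to a grid of mesh $\mu\varepsilon/(10\sqrt d)$. The average $g$ of the uploads is unbiased, and

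$$\mathbb E\|g\|^2\leqslant\rho\|\nabla f(y)\|^2+\mu^2\varepsilon^2/100 .$$

Here $\rho=1$ for full participation and $\rho=1+\delta_1$ for one uniform client. Put $\theta=1/(\rho\sqrt\kappa)$, start from $x=z=0$, and iterate

$$y=\frac{x+\theta z}{1+\theta},\qquad x^+=y-\frac g{\rho L},\qquad z^+=(1-\theta)z+\theta y-\frac\theta\mu g .$$

Let $\mathcal E=f(x)-f(x^*)+\frac\mu2\|z-x^*\|^2$. Smoothness and the identity $\theta(z-y)=y-x$ give

$$\begin{aligned}\mathbb E\mathcal E^+\leqslant{}&f(y)-f(x^*)-\frac{\|\nabla f(y)\|^2}{\rho L}+\frac{\mathbb E\|g\|^2}{\rho^2L}+\frac{(1-\theta)\mu}2\|z-x^*\|^2+\frac{\theta\mu}2\|y-x^*\|^2\\&-\big\langle\nabla f(y),\ \theta(y-x^*)+(1-\theta)(y-x)\big\rangle .\end{aligned}$$

By strong convexity, this is at most $(1-\theta)\mathcal E+\theta\mu\varepsilon^2/100$. After $\lceil\theta^{-1}\ln(100\kappa D^2/\varepsilon^2)\rceil$ rounds, $\mathbb E\|z-x^*\|^2\leqslant\varepsilon^2/25$.

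Throughout the run, $\mathbb E\mathcal E\leqslant2LD^2$. In grid units, the uploads therefore have second moments polynomial in $d,M,1+\delta_1,\kappa,D/\varepsilon$. By Markov's inequality and a union bound, they all fit into $S$ bits with probability $0.99$. □

## C Proof of Lemma 3.2

Call a subtree *null* if all its nodes follow the off-path distribution. For a null subtree, let $Y$ be the view of player $0$, and let $X$ be all the underlying variables except the bits $\epsilon_{v,0}$. The other players' views are functions of $X$.

**Step 1: a variance inequality.** At one node, $Y$ is a pair $(\ell,\pi)$, with all pairs $(0,\pi)$ identified. For a function $h$, put

$$\mathcal D=\sum_{\ell<n}\mathbb E_\pi\big(h(\ell+1,\pi)-h(\ell,\pi)\big)^2 .$$

Comparing $h(Y)$ with the common value $h(0,\pi)$ gives $\operatorname{Var}h(Y)\leqslant n\mathcal D$. Also $\mathbb E\operatorname{Var}(h(Y)\mid X)=\mathcal D/(4n)$. By Lemma A.1, a whole null subtree satisfies

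$$\operatorname{Var}h(Y)\leqslant4n^2\,\mathbb E\operatorname{Var}(h(Y)\mid X).\tag{4}$$

**Step 2: the first message.** We use induction on $t$. The case $t=0$ is immediate. For $t\geqslant1$, fix the shared randomness. Player $0$ is blind at the root, so the first message $W$ is a function of its views $Y_1,\dots,Y_N$ of the $N$ subtrees.

Suppose first that all subtrees are null, and write $X=(X_1,\dots,X_N)$. Let $Q_j(y)$ be the law of $W$ given $Y_j=y$ and $X_{-j}$. Let $\bar Q_j$ be its law given only $X_{-j}$. Compare $Y_j$ with an independent copy, then apply (Hel) and (4) to the coordinates of $\sqrt{Q_j}$. This gives

$$\mathbb E\,\mathrm{TV}(Q_j(Y_j),\bar Q_j)^2\leqslant8n^2\,\mathbb E\Big\|\sqrt{Q_j(Y_j)}-\sqrt{\mathbb E[Q_j(Y_j)\mid X]}\Big\|^2\leqslant8n^2\,\mathrm I(W;Y_j\mid X).$$

The $Y_j$ are independent given $X$, so these mutual informations sum to at most $S'$. For uniform $j$, the expected total variation is thus at most $3n\sqrt{S'/N}$.

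In the real game, the subtree indexed by the root pointer $j$ is planted. Each of the levels $0$ and $n$ has null probability $1/(2n)$. Hence the planted law of $Y_j$ has density at most $(2n)^H$ with respect to its null law. The expected total variation in the real game is at most $3n(2n)^H\sqrt{S'/N}$.

**Step 3: elimination.** Given a game of depth $H-1$, the players publicly draw $j$, $X_{-j}$ and $W\sim\bar Q_j$. They place their game in subtree $j$. Player $0$ draws $Y_{-j}$ from its conditional law given $X_{-j},Y_j,W$, or arbitrarily if that law is undefined. Every player now has a full view, and they continue the protocol from its second message.

This simulation differs from the real game only by replacing $Q_j(Y_j)$ with $\bar Q_j$. Its success probability is therefore smaller by at most the bound of Step 2. It uses $t-1$ messages, and its first speaker is blind at the new root. The induction hypothesis, with players relabeled cyclically, completes the proof. □

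## D Proof of Lemma 3.3

### D.1 The Weights

The objective in (3) is strictly concave in $p$. Write $R_j=R_{j,v}$. The maximizer satisfies

$$p_j^{1/q}=\Big(8-\frac{t-b_j}{qR_j}\Big)_+\tag{5}$$

for a unique multiplier $t$. In particular, $t\geqslant b_j+7qR_j$ for every $j$, and $t<b_j+8qR_j$ if $p_j>0$.

We have $\varphi''(p)=-p^{1/q-1}$ and $\sum_jp_j^{1-1/q}\leqslant T^{1/q}\leqslant e$. By Cauchy–Schwarz, $\sum_j\varphi(p_j)$ is $1/e$-strongly concave in $\ell_1$ on the simplex. Suppose the maximizers for data $(b,R)$ and $(b',R')$ are both supported on $\{1,\dots,i\}$. Adding their optimality conditions gives

$$\|p-p'\|_1\leqslant\frac e{\min_{j\leqslant i}R_j}\,\max_{j\leqslant i}\big(|b_j-b_j'|+8q|R_j-R_j'|\big).\tag{6}$$

Each $R_j$ is convex, $1$-Lipschitz and $1$-smooth, and $0\leqslant\varphi(p)\leqslant8qp$. Thus $F_v$ is convex, and Danskin's theorem gives

$$\nabla F_v=\sum_j\big[-p_je_{v_j}+\varphi(p_j)\nabla R_j\big].\tag{7}$$

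By (6) and (7), $F_v$ is $\mathcal O(q)$-Lipschitz and $\mathcal O(q^2)$-smooth.

The *mass* of $u$ is $\sum_{u'\succeq u}y_{u'}^2$. Call $u$ *heavy* if its mass exceeds the total mass of its siblings, and *light* otherwise. The *spine* starts at the root and follows heavy children for as long as one exists.

**Lemma D.1.** *If $v_i$ is light, then $p_j=0$ for all $j>i$. The same holds if the last term of (3) is deleted.*

*Proof.* Let $\rho^2$ be the total mass of the siblings of $v_i$. Then $R_j^2\leqslant1+\rho^2$ and $R_i^2\geqslant R_j^2+\rho^2$, so $R_j\leqslant(R_i+1)/\sqrt2$. Also $|\xi_{v_i}|,|\xi_{v_j}|\leqslant1+R_i$. Therefore

$$b_j+8qR_j\leqslant b_i+2+2R_i-\Gamma+6q(R_i+1)\leqslant b_i+7qR_i\leqslant t.\qquad\square$$

### D.2 The Increments

Fictitious children are allowed in this subsection. They have zero mass, and freezing their coordinates can only decrease gradient norms.

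Put $r_v=(1+\sum_{u\succ v}y_u^2)^{1/2}$. For a non-root node $w$, let $\hat w$ be its deepest strict ancestor on the spine, and put $\lambda_w=y_w/r_{\hat w}$. Let $\omega_w$ be the last weight in the maximizer for $F_w$, and let $\omega_v^\circ$ be the last weight for $F_v^\circ$.

**Step 1: the sum of $\lambda_w^2$.** Let $u,u'$ be consecutive spine nodes. The nodes with $\hat w=u$ contribute $1-r_{u'}^2/r_u^2\leqslant\ln(r_u^2/r_{u'}^2)$. For the last spine node, replace $r_{u'}$ by $1$. Hence

$$\sum_w\lambda_w^2\leqslant\ln r_{\rm root}^2=\mathcal O(q).\tag{8}$$

**Step 2: the sum of $\omega_w$.** Let $w$ be a child of $v$, with $|v|=k$. If $v$ is off the spine, then $\omega_w=0$ by Lemma D.1. Otherwise, let $\nu_v\leqslant T$ count the nodes $u\preceq v$ with $r_u\leqslant2r_v$. We claim that $\omega_w=\mathcal O(1/\nu_v+\lambda_w^2)$.

We may assume that $\lambda_w^2\leqslant1/2$ and $\omega_w\geqslant1/T$. Then $R:=R_{k+1,w}\geqslant r_v/\sqrt2$. Consider any $j\leqslant k+1$ with $r_{w_{j-1}}\leqslant2r_v$. We have $|\xi_{w_j}|\leqslant3r_v$ and $|\xi_w|\leqslant2r_v$, so $b_j\geqslant b_{k+1}-8R$. Since $R_{j,w}\geqslant R$ and $t\geqslant b_j$, formula (5) gives

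$$p_j^{1/q}\geqslant\omega_w^{1/q}-8/q\geqslant(1-8e/q)\,\omega_w^{1/q}.$$

Thus $\nu_v$ of the weights are $\Omega(\omega_w)$, which proves the claim.

Group the spine nodes by $\lfloor\log_2r_v\rfloor$. There are $\mathcal O(q)$ groups, and the $i$-th node of a group has $\nu_v\geqslant i$. Together with (8), this yields

$$\sum_v\omega_{w(v)}=\mathcal O(q^2).\tag{9}$$

**Step 3: one increment.** Let $R_j^\circ$ denote the terms $R_j$ of $F_v^\circ$, so that $R_j^\circ=R_{j,v}$ for $j\leqslant k$. By Lemma D.1, all maximizers used below are supported on $j\leqslant|\hat w|+1$. For these $j$,

$$R_j^\circ\geqslant r_{\hat w}/\sqrt2,\qquad0\leqslant R_j^\circ-R_{j,w}\leqslant y_w^2/R_j^\circ.\tag{10}$$

The first inequality is clear if $v=\hat w$. Otherwise the node $w_{|\hat w|+1}$ is light, and $(R_j^\circ)^2$ includes the mass of its siblings. The second inequality follows from $(R_j^\circ)^2-R_{j,w}^2=y_w^2$.

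Let $k\geqslant1$. Let $p$, $p'$ and $p''$ be the maximizers for $F_v$, for $F_w$ without its last term, and for $F_w$. By (6) and (10), $\|p-p'\|_1=\mathcal O(q\lambda_w^2)$. By (5), the differences $p_j'-p_j''$ for $j\leqslant k$ have one sign, so $\|p'-p''\|_1=2\omega_w$. Moreover,

$$\nabla R_{j,w}-\nabla R_{j,v}=\Big(1-\frac{R_{j,w}}{R_{j,v}}\Big)\nabla R_{j,w}-\frac{\operatorname{sign}(\xi_w)\,y_w}{R_{j,v}}\,e_w .$$

Substituting these facts into (7) gives

$$\nabla\psi_w=\mathcal O(q\lambda_w)\,e_w+\mathcal O(q^2\lambda_w^2+q\omega_w),\tag{11}$$

where the last term is a vector of that norm. For $k=0$, (11) holds because $\omega_w=1$.

The vectors $e_{w(v)}$ are orthogonal. Hence (8), (9) and (11) prove the first bound of Lemma 3.3. Lemma D.1 and (11) also show that

$$\psi_w=0\ \text{ and }\ \nabla\psi_w=0\qquad\text{if $v$ is off the spine and $y_w=0$}.\tag{12}$$

**Step 4: the guesses.** If $\chi_w$ or $\nabla\chi_w$ is nonzero, then $s_w^{\rm in}>\tau^2+s_w^{\rm out}$. At most one child $w$ of $v$ has this property. Choosing that child, or any child if there is none, we get

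$$\nabla\Psi_v=(1-\chi_w)\nabla(F_v^\circ-F_v)+\chi_w\nabla\psi_w+(F_w-F_v^\circ)\nabla\chi_w .$$

The first bound of the lemma handles the first two terms.

Where $\nabla\chi_w\ne0$, the ratio $s_w^{\rm in}/(\tau^2+s_w^{\rm out})$ lies in $(1,e^{1/\eta})$. Its numerator and denominator are then both $\Omega(1+s_w^{\rm in}+s_w^{\rm out})=\Omega((R_1^\circ)^2)$. By (10), $\|\nabla\chi_w\|=\mathcal O(1/r_{\hat w})$. Inserting the maximizer for $F_w$ into the objective for $F_v^\circ$, and conversely, gives

$$|F_w-F_v^\circ|\leqslant|\xi_w|\max\{\omega_w,\omega_v^\circ\}+\mathcal O(q\,r_{\hat w}\lambda_w^2).\tag{13}$$

Since $|\xi_w|\leqslant2r_{\hat w}$, the third terms have total norm $\mathcal O(q^2)$ by (8) and (9). □

## E Proof of Lemma 3.4

### E.1 Smoothness and Strong Convexity

Write $\xi=U^\top x$. For any set $Z$ of at most $T^9$ nodes, Gershgorin's theorem gives

$$\|U_Z^\top U_Z-I\|\leqslant T^{-11}.\tag{14}$$

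Let $\|x\|\leqslant3T^3$, and call $u$ *live* if $|\xi_u|>\tau$. If there were $T^7$ live nodes, (14) would give $\tau^2T^7\leqslant18T^6$. So there are fewer, and the squares of their coordinates sum to at most $18T^6$. In particular, Lemma 3.3 applies.

By (12), the gradients of all summands of $g_i$ are supported on the live nodes, their ancestors, and the pointers of spine nodes. These are $\mathcal O(T^8)$ nodes, so (14) applies to them. Since $g_i(0)=\mathcal O(q)$, on this ball we obtain

$$\|\nabla g_i\|=\mathcal O(q^4T^3),\qquad|g_i|=\mathcal O(q^4T^6).\tag{15}$$

This proves the bounds on $\tilde g_i$.

The average of $a_{v,i}$ over players is $1$ at planted nodes, and at most $1/n$ in absolute value elsewhere. The average of $a^*_{v,i}$ is always $1$. Therefore

$$\bar g=F_P+q^4\bar G+E,\qquad E=\sum_{v\text{ not planted}}\bar a_v\psi_{\pi(v)},$$

where $F_P$ is absent if $o$ is not planted.

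For two points of the ball, $\nabla F_v$ is unchanged if we zero the coordinates that are live at neither point and are not on the path to $v$. By (14), $F_v\circ U^\top$ is therefore $\mathcal O(q^2)$-smooth on the ball. In the same way, $\bar G\circ U^\top$ is $\mathcal O(1)$-smooth there. By (12), only $\mathcal O(T^7)$ terms of $\nabla E$ are nonzero at either point. So $E\circ U^\top$ has smoothness constant $\mathcal O(q^2T^7/n)=o(\mu_0)$. As $F_P$ and $\bar G$ are convex, the Hessian of $\bar g\circ U^\top$ lies between $-o(\mu_0)$ and $\mathcal O(q^4)$.

We have $\nabla V(x)=\mu_xx$, where $\mu_x=\mu_0+q^5(1-T^3/\|x\|)_+$. The Hessian of $V$ lies between $\mu_x$ and $\mu_0+q^5$. The cutoff varies only where $\mu_x\geqslant q^5/2$, and by (15) it adds $\mathcal O(q^4)$ to the Hessian there. This proves (a).

### E.2 The Minimizer

Now let $o$ be planted. Call $x$ *clean* if $|\xi_u|<2\tau$ at every node off the planted path. Near a clean point, these nodes are light and have $\chi_u=0$. By (12),

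$$g_i=F_P+q^4G_i+\sum_{k=1}^T(a^*_{P_{k-1},i}-1)\,h_k,\qquad h_k=(1-\chi_{P_k})(F_{P_k}-F^\circ_{P_{k-1}}).\tag{16}$$

By the choice of $\tau$, $h_k$ vanishes near a clean point if $|\xi_{P_j}|>\eta$ for some $j\geqslant k$.

Let $\alpha\in\mathbb R^T$ minimize $\frac{\mu_0}2\|\alpha\|^2+F_P$, where the path coordinates are $\alpha$ and all others are zero. Then $R_j=1$ and $\mu_0\alpha_j=p_j$, so the $\alpha_j$ have mean $4\Gamma T$. If $\alpha_i$ is the largest, then $p_i>0$, and (5) gives $b_j+7q\leqslant b_i+8q$. Hence $\alpha_j\geqslant\alpha_i-\Gamma T$ for all $j$, and so $\alpha_j\in[3\Gamma T,5\Gamma T]$.

If $\|x-x_P\|\leqslant\tau/2$, every off-path coordinate is smaller than $\tau$ in absolute value, and every path coordinate exceeds $\eta$. By (16), $g_i=F_P$ near $x$ for all $i$. In particular,

$$\nabla\bar\Phi(x_P)=\sum_j(\mu_0\alpha_j-p_j)U_{P_j}=0 .$$

### E.3 Dissimilarity

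Put $\gamma=\|\nabla\bar\Phi(x)\|$. If $\|x\|\geqslant2T^3$, then (15) shows that the deviation is $\mathcal O(q^4T^3)$, while $\gamma\geqslant(1-o(1))q^5T^3$. It remains to consider $\|x\|<2T^3$ with $\|x-x_P\|>\tau/2$.

**Step 1: lower bounds on $\gamma$.** On this ball, $\frac{\mu_0}2\|\cdot\|^2+\bar g\circ U^\top$ is $\frac34\mu_0$-strongly convex. If $\mu_x>\mu_0$, then $\|x\|\geqslant\|x_P\|$, so $\langle x,x-x_P\rangle\geqslant\frac12\|x-x_P\|^2$. Consequently,

$$\gamma\geqslant\tfrac12\mu_x\|x-x_P\|\geqslant T^{-3}.\tag{17}$$

Let $Z$ consist of the planted path and the supports described in E.1. Put

$$\Theta=\mu_x\xi_Z+\nabla F_P+q^4\nabla\bar G,\qquad A=q^4\|\nabla\bar G\|.$$

Lemma 3.3 gives $\|\nabla E\|=\mathcal O(q^3/n)$. Applying $U_Z^\top$ to $\nabla\bar\Phi$ and using (14), (15) and (17), we get $\|\Theta\|\leqslant(1+o(1))\gamma$. At an off-path node $u$, each of the three terms of $\Theta_u$ is zero or has the sign of $\xi_u$. The off-path part of $\Theta$ therefore has norm at least $A$.

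**Step 2: the penalties.** No player excludes a planted node. Every other node is excluded by all players who are not blind at its deepest planted ancestor. So each coordinate of $\nabla G_i$ takes a common value for at least $K-1$ players, and is zero for the remaining player if it differs. This gives

$$q^4\operatorname{dev}(\nabla G_i)\leqslant A/\sqrt{K-1}.\tag{18}$$

If $x$ is not clean, then $A\geqslant q^4\tau/2$. Lemma 3.3 and (18) then imply

$$\operatorname{dev}(\nabla g_i)\leqslant\frac A{\sqrt{K-1}}+\mathcal O(q^3)\leqslant\frac{(1+o(1))\gamma}{\sqrt{K-1}} .$$

If $x$ is clean and $|\xi_P|>\eta$, all $h_k$ vanish near $x$, and the same bound follows from (16).

**Step 3: the remaining clean points.** Let $k$ be the least index such that $|\xi_{P_j}|\leqslant\eta$ for all $j\geqslant k$. Put $w=P_k$, $v=P_{k-1}$ and $\omega=\omega_w$. Near $x$, we have $h_j=0$ for $j<k$. The node $w$ has zero mass, so (12) gives $h_j=0$ for $j>k$ and $F_P=F_w$.

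Near $x$, all terms $R_j$ of $F_w$ and $F_v^\circ$ equal $1$. The two problems differ only in $b_k$, and by at most $\eta$. The multiplier in (5) moves in the same direction as $b_k$, and by no more. Hence $\omega^{1/q}$ and $(\omega_v^\circ)^{1/q}$ differ by at most $\eta/q$. With $z=\max\{\omega^{1/q},1/e\}$,

$$|\omega-\omega_v^\circ|\leqslant\eta(z+\eta/q)^{q-1}\leqslant\eta\,e^{1+e\eta}z^q\leqslant8\eta(\omega+1/T).$$

The other weights all move in one direction, so their total change is $|\omega-\omega_v^\circ|$. By (7) and (13),

$$\|\nabla F_w-\nabla F_v^\circ\|\leqslant\omega+8\eta(\omega+1/T),\qquad|F_w-F_v^\circ|\leqslant2|\xi_w|(\omega+1/T).$$

Near $x$ we also have $s_w^{\rm out}=0$. If $\nabla\chi_w\neq0$, then $s_w^{\rm in}>\tau^2$, so $|\xi_w|\leqslant3\sqrt{s_w^{\rm in}}$, while $\|\nabla\chi_w\|\leqslant4\eta/\sqrt{s_w^{\rm in}}$. Thus $|\xi_w|\|\nabla\chi_w\|\leqslant12\eta$, and

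$$\|\nabla h_k\|\leqslant\omega+32\eta(\omega+1/T).$$

Since $|\xi_w|\leqslant\eta$, we have $\|x-x_P\|\geqslant2\Gamma T$. By (17), $\gamma\geqslant\mu_x\Gamma T\geqslant1/(4T)$. It follows that $\Theta_w=\mu_x\xi_w-\omega=-\omega+o(\gamma)$, and Step 1 gives $\omega^2+A^2\leqslant(1+o(1))\gamma^2$.

The vector $\nabla h_k$ is supported on the planted path, and $\operatorname{dev}(a^*_{v,i})^2=1/(K-1)$. By (16) and (18),

$$\sqrt{K-1}\,\operatorname{dev}(\nabla g_i)\leqslant\sqrt{\|\nabla h_k\|^2+A^2}\leqslant(1+160\eta+o(1))\gamma .$$

In Steps 2 and 3, passing from $\nabla g_i$ to $\nabla\Phi_i$ costs a factor $1+o(1)$ by (14). This proves (b). □

## F Proof of Theorem 3.5

### F.1 Chaining the Stages

Take a game of depth $H=\Lambda T$, and put $\theta=T^{-12}$. The variable is $x=(x^0,\dots,x^{\Lambda-1})$, and we write $z^k=x^k/\theta^k$.

A node $o$ of depth $kT$ is a sequence $(P^0,\dots,P^{k-1})$ of leaves of the depth-$T$ tree. Let $\tilde g_{i,o}$ be the stage function built below $o$. Define

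$$\Pi_o=\prod_{j<k}\sigma\big(2-\|z^j-x_{P^j}\|\big),\qquad\mathcal F_i(x)=\sum_{k<\Lambda}\theta^{2k}\Big[V(z^k)+\sum_{|o|=kT}\Pi_o\,\tilde g_{i,o}(z^k)\Big].$$

The function $\mathcal F_i$ depends only on the view of player $i$. Distinct points $x_P$ are more than $4$ apart, so locally at most one $\Pi_o$ is nonzero for each $k$.

**Hessian.** The $(k,k)$ Hessian block of the $k$-th summand of $\bar{\mathcal F}$ is a convex combination of $\nabla^2V$ and some $\nabla^2\bar\Phi$. It lies between $\frac34\mu_0$ and $2q^5$. Any other block $(j,j')$ of this summand has $j,j'\leqslant k$ and norm $\mathcal O(T^7\theta^{2k-j-j'})$. Summed over all summands, these other blocks have row sums $\mathcal O(T^7\theta)=o(\mu_0)$, uniformly in $\Lambda$.

Thus $\bar{\mathcal F}$ is $\mu_0/2$-strongly convex and $3q^5$-smooth. Let $P^0,\dots,P^{\Lambda-1}$ now be the segments of the planted path. The minimizer is given by $z^k=x_{P^k}$, because all $\Pi_o$ are locally constant there. Its norm is at most $6\Gamma T^{3/2}$.

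**Dissimilarity.** Let $k$ be the first stage with $\|z^k-x_{P^k}\|>\tau/2$. If there is none, all $\mathcal F_i$ coincide near $x$. Otherwise, the following hold near $x$.

- Earlier summands coincide for all players and do not depend on $x^k$.
- The $k$-th summand equals $\theta^{2k}\Phi_i(z^k)$. By strong convexity, its average has gradient norm at least $\theta^kT^{-3}$.
- Later summands have total gradient norm $\mathcal O(T^7\theta^{k+1})=o(\theta^kT^{-3})$.

Lemma 3.4(b) therefore gives

$$\operatorname{dev}(\nabla\mathcal F_i)\leqslant\frac{1+201\eta}{\sqrt{K-1}}\|\nabla\bar{\mathcal F}\|.\tag{19}$$

### F.2 From Players to Clients

Set $\eta=\Delta/4000$, so that $(1+201\eta)^2\leqslant1+\Delta/8$. Take $J$ independent copies of the game, with separate variables. Split the clients into $JK$ teams of nearly equal size, one team for each player of each copy. A client in a team of size $M'$ receives that player's function $\mathcal F_i$, multiplied by $M/(KM')$.

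Then $f$ is the sum of the $J$ averages $\bar{\mathcal F}$. By (19),

$$\frac1M\sum_m\|\nabla f_m\|^2\leqslant\frac M{K\lfloor M/(JK)\rfloor}\Big(\frac K{K-1}+\frac\Delta8\Big)\|\nabla f\|^2 .$$

Assumption 2.2 holds if the coefficient on the right is at most $1+\delta_1$. Put $K_0=1+\lceil8/\Delta\rceil$ and choose as follows.

- If $\delta_1\geqslant5$, take $K=2$ and $J=\lfloor\min\{M/2,(1+\delta_1)/6\}\rfloor$. The coefficient is at most $6J$.
- If $\delta_1<5$ and $M\leqslant K_0^2$, take $K=M$ and $J=1$. The coefficient is $1+\frac1{M-1}+\frac\Delta8$.
- Otherwise, take $K=K_0$ and $J=1$. The coefficient is at most $(1+\frac\Delta8)(1+\frac\Delta4)\leqslant1+\Delta$.

In every case, $K\leqslant K_0^2$ and $\min\{M,1+\delta_1\}\leqslant12J$.

Let $T$ be the largest even integer with $240q^6T^2\leqslant\kappa$. It is as large as the lemmas require once $\kappa\geqslant\kappa_0(\Delta)$. Let $\Lambda\geqslant1$ be the largest integer with $\varepsilon/D\leqslant\theta^{\Lambda-1}/24$. Then

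$$H=\Omega\big(\sqrt\kappa\,\ln(D/\varepsilon)/\ln^4\kappa\big),$$

and we choose $c=c(\Delta)$ so that $\mathcal T\leqslant H/(48K)$.

The condition number of $f$ is at most $6q^5/\mu_0=240q^6T^2\leqslant\kappa$. Rescale the variable and the values so that the radius $6\Gamma T^{3/2}\sqrt J$ becomes $D$ and the modulus $\mu_0/2$ becomes $\mu$. Assumptions 2.1 and 2.2 now both hold.

### F.3 Decoding the Path

Call a run *successful* if $\|\hat x-x^*\|\leqslant\varepsilon$ and it uses at most $\mathcal T$ rounds or at most $12J\mathcal T$ uploads. It suffices to show that, for a random problem, this has probability at most $0.01$.

Consider a successful run. It has at most $MH$ rounds. For at least half of the copies, the clients of that copy upload in at most $24\mathcal T\leqslant H/(2K)$ rounds.

In the variables $z^{\Lambda-1}$ of the last stages, the total squared error is at most $J\Gamma^2T^3/16$. So at most $JT/16$ of their blocks have error above $\Gamma T$. At most $J/8$ copies can have such an error in every block $j>T/2$. Hence some copy uploads in at most $H/(2K)$ rounds and has a block $j>T/2$ with error at most $\Gamma T$.

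In that block, the output has inner product at least $2\Gamma T$ with the planted vector $U_v$, and less than $2\Gamma T$ with every other one. It thus identifies the child index at step $t+1$ of the planted path, where

$$t=(\Lambda-1)T+j-1\geqslant H/2 .$$

Now fix the copy, the block, and the entire sequence of outputs of the selection rule. There are at most $MT\,2^{(M+B+1)MH}$ choices. We keep only those in which the copy uploads in at most $H/(2K)$ rounds.

For a fixed choice, the $K$ players of that copy simulate the protocol with the prescribed selections. They treat the seed and the other copies as shared randomness. In each round in which their copy uploads, every player sends the uploads of its team, padded to $MS$ bits. This takes at most $H/2\leqslant t$ messages, and we add dummy messages to reach $t$. Whenever the real selection rule produces the prescribed sequence, the simulated output equals the real one.

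Lemma 3.2 and a union bound show that a run is successful with probability at most

$$MT\,2^{(M+B+1)MH}\Big(\frac1N+3nH(2n)^H\sqrt{\frac{MS}N}\Big).$$

This is at most $0.01$ for some $N$ with $\log N$ polynomial in $M,B,H$ and $\log S$. By averaging, one fixed problem satisfies the same bound. Its dimension is $d_0=\mathcal O(J\Lambda T^{42}\log N)$. For larger $d$, add $\frac\mu2\|\cdot\|^2$ on the extra coordinates to every client, which preserves both assumptions. □

Corollary 3.6 follows by combining Theorem 3.5 with Proposition 3.1(b).
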